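# NOWHERE DIFFERENTIABLE CONE-MONOTONE FUNCTIONS ON BAIRE METRIZABLE SPACES

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Two classical theorems produce derivatives from inequalities: Lebesgue's for monotone functions and Rademacher's for Lipschitzian functions. Rockafellar's directionally Lipschitzian functions ([**15**]) give a common setting for both. Borwein and Stròjwas ([**5**]) showed that on a Baire metrizable locally convex space such functions can be recognized one direction at a time. For a lower semicontinuous function it is enough that the directions in which the Clarke derivative is less than $+\infty$ form a set with nonempty core.

Borwein, Burke and Lewis ([**2**]) later proved that a function on a separable Banach space which is monotone with respect to a convex cone with nonempty interior is Gâteaux differentiable almost everywhere. The exceptional set was refined in [**7**] and [**9**], and Fréchet differentiability on Asplund spaces was obtained in [**12**].

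Most natural orderings have cones without interior, so one wants to know whether a smaller supply of directions can still force a derivative to exist somewhere. The examples in [**2**] and in Borwein and Goebel [**3**] show that continuity, or differentiability almost everywhere, can fail for such cones. These are the closest earlier results. We know of no earlier construction of a *continuous, nowhere* differentiable monotone function that covers every closed convex cone without interior, or that covers the positive cone of $c_0$. The latter cone is generating and contains a translate of every compact set.

We settle the question for Baire metrizable locally convex spaces. On such a space, *every* closed convex cone with empty interior admits a uniformly continuous monotone function which is nowhere Gâteaux differentiable. If the space is normed, the function can have any concave modulus of continuity weaker than the Lipschitz one. More generally, an arbitrary set $D$ of directions obeys a dichotomy. Either upper bounds for the Clarke derivative on $D$ force a lower semicontinuous function to be directionally Lipschitzian, or some uniformly continuous function has such bounds at every point and is nowhere Gâteaux differentiable. Finally, for a closed normal cone without interior in a separable Banach space, every $G_\delta$ set is exactly the set of Gâteaux nondifferentiability of a continuous monotone function.

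Section 1 collects the definitions and the positive results, which are essentially known. The theorems are stated and proved in Section 2. Section 3 gives an explicit function on $c_0$ and examples which delimit the hypotheses. The notation follows [**5**].

**1. Generalized derivatives and monotone functions.** Let $E\ne\{0\}$ be a real Hausdorff locally convex space with dual $E^*$. In a normed space $B(x,r)$ denotes a closed ball and $B:=B(0,1)$. Let $f$ be an extended-real-valued function which is finite and lower semicontinuous at $x$. Write $x'\to_f x$ when $x'\to x$ and $f(x')\to f(x)$.

(a) The *Clarke derivative* of $f$ at $x$ is

$$f^\circ(x;y):=\limsup_{x'\to_f x,\ t\downarrow0}\frac{f(x'+ty)-f(x')}{t},\tag{1.1}$$

and $\operatorname{dom}f^\circ(x;\cdot):=\{y\mid f^\circ(x;y)<+\infty\}$.

(b) $f$ is *directionally Lipschitzian at $x$* if for some $y$

$$\limsup_{x'\to_f x,\ y'\to y,\ t\downarrow0}\frac{f(x'+ty')-f(x')}{t}<+\infty.\tag{1.2}$$

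(c) $f$ is *strictly lower semicontinuous at $x$* if $\operatorname{epi}f$ is closed relative to a neighbourhood of $(x,f(x))$.

(d) For $x\in C\subset E$, the *hypertangent cone* $H_C(x)$ consists of those $y$ such that $(C\cap X)+(0,\lambda)y\subset C$ for some neighbourhood $X$ of $x$ and some $\lambda>0$. If one pair $X,\lambda$ serves for all $y$ in a nonempty open set, $C$ is *epi-Lipschitzian at $x$*.

PROPOSITION 1.1 (Rockafellar [**15**]; see [**5**], Propositions 1.8 and 1.9). *One has*

$$f^\circ(x;y)=\inf\{\beta\mid (y,\beta)\in H_{\operatorname{epi}f}(x,f(x))\},$$

*and $f$ is directionally Lipschitzian at $x$ exactly when $\operatorname{epi}f$ is epi-Lipschitzian at $(x,f(x))$.*

THEOREM 1.1 ([**5**], Theorem 2.1). *Let $E$ be Baire and metrizable, and let $f$ be finite and strictly lower semicontinuous at $x$. If $\operatorname{dom}f^\circ(x;\cdot)$ has nonempty core, then $f$ is directionally Lipschitzian at $x$.*

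Given a convex cone $K$, a function $f:E\to\mathbf R$ is *$K$-monotone* if $f(x+y)\ge f(x)$ for all $x\in E$ and $y\in K$.

THEOREM 1.2. (a) ([**8**]) *A function on $\mathbf R^n$ which is nondecreasing in each coordinate is differentiable almost everywhere.*

(b) ([**12**], Chapter 12) *If $K$ is a convex cone with nonempty interior in an Asplund space, every $K$-monotone function has a point of Fréchet differentiability.*

Part (a) also applies to functions defined on a box, since these extend to $\mathbf R^n$ by truncation of the coordinates.

As usual, $f$ is *Gâteaux differentiable at $x$* if $f'(x;y):=\lim_{t\downarrow0}t^{-1}(f(x+ty)-f(x))$ exists for all $y$ and $f'(x;\cdot)\in E^*$. It is *calm at $x$* if there are a neighbourhood $U$ of $0$ and $M,\lambda>0$ with $|f(x+tu)-f(x)|\le Mt$ for $u\in U$ and $0<t<\lambda$.

For separable Banach spaces the next result is essentially in [**2**]. We include a proof in the generality we need.

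PROPOSITION 1.2. *Let $f:E\to\mathbf R$ be continuous, and directionally Lipschitzian at $x$. Then every neighbourhood of $x$ contains a point at which $f$ is calm. If $E$ is a separable Fréchet space, it also contains a point of Gâteaux differentiability.*

*Proof.* The vectors satisfying (1.2) form an open set, so one of them, $e$, is nonzero. There are $L,\lambda>0$ and an open absolutely convex neighbourhood $U$ of $0$, as small as we wish, such that

$$f(x'+ty)-f(x')\le Lt\qquad(x'\in X:=x+U,\ y\in e+U,\ 0<t<\lambda).$$

Take $z\in E^*$ with $\langle e,z\rangle=L+1$, and shrink $U$ so that $|z|\le1$ on $U$. Put $g:=f-z$, and let $K$ be the convex cone generated by $e+U$. Moving along segments in short steps gives

$$g(x'')\le g(x')\quad\text{whenever }x',x''\in X\text{ and }x''-x'\in K.\tag{1.3}$$

By Lebesgue's theorem $s\mapsto g(x+se)$ has a finite derivative at some $s$ with $se\in\frac12U$. Put $w:=x+se$. For small $t>0$ and all $u\in U$, (1.3) gives

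$$g(w+te)\le g(w+tu)\le g(w-te).$$

So $g$, and with it $f$, is calm at $w$.

Now let $E$ be a separable Fréchet space. Choose $e_0,e_1,\dots$ with dense span $F$, where $e_0$ is a positive multiple of $e$. Take them so small that $w(\tau):=x+\sum\tau_ne_n$ converges uniformly for $\tau\in[0,1]^{\mathbf N}$ and lies in $X$. Let $F_m:=\operatorname{sp}(e_0,\dots,e_m)$. The cone $K\cap F_m$ contains a basis of $F_m$. By Theorem 1.2(a), the restriction of $g$ to any translate of $F_m$ is differentiable at almost every point of that translate lying in $X$.

Since $g$ is continuous, the set of $\tau$ for which $g|_{w(\tau)+F_m}$ is differentiable at $w(\tau)$ is Borel. By Fubini's theorem it has product measure one. Fix $w=w(\tau)$ with this property for all $m$. Then $\ell:=g'(w;\cdot)$ is linear on $F$ and nonpositive on $K\cap F$. Hence $|\ell|\le|\ell(e)|$ on $U\cap F$, and $\ell$ extends to a member of $E^*$ with the same bound on $U$.

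Given $y\in E$ and $\epsilon>0$, take $y'\in F$ with $y-y'\in\epsilon U$. For small $t>0$,

$$g(w+t(y'+\epsilon e))\le g(w+ty)\le g(w+t(y'-\epsilon e)).$$

So all limit points of $t^{-1}(g(w+ty)-g(w))$ lie within $2\epsilon|\ell(e)|$ of $\ell(y)$. Thus $\ell$ is the Gâteaux derivative of $g$ at $w$. ∎

Two more notions will be used. Call $D\subset E$ *thin* if $D\subset\bigcup_nC_n$, where

$$0\in C_1\subset C_2\subset\cdots,\quad\text{each }C_n\text{ is closed and convex, and }\operatorname{int}C_n=\emptyset.\tag{1.4}$$

Otherwise call $D$ *thick*. This is a one-sided form of the thickness of Kadets and Fonf (see [**13**]). Every set of second category is thick, so in a Baire space every set with a core point is thick. A closed convex cone with empty interior is thin.

Write $\operatorname{osc}(f;A):=\sup_Af-\inf_Af$. Call $f:E\to\mathbf R$ *rough at $x$* if

$$\limsup_{t\downarrow0}\ t^{-1}\operatorname{osc}(f;x+tY)=+\infty\quad\text{for every nonempty open }Y\subset E.\tag{1.5}$$

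PROPOSITION 1.3. *Let $E$ be a Baire space, and let $f:E\to\mathbf R$ be continuous, and rough at $x$. Then*

$$\limsup_{t\downarrow0}\frac{|f(x+ty)-f(x)|}{t}=+\infty\tag{1.6}$$

*for all $y$ in a dense $G_\delta$ set. In particular $f$ is not Gâteaux differentiable at $x$.*

*Proof.* Let $O_n$ be the set of $y$ such that $|f(x+ty)-f(x)|>nt$ for some $t\in(0,1/n)$. It is open. Given a nonempty open $Y$, there is $t\in(0,1/n)$ with $\operatorname{osc}(f;x+tY)>2nt$, so $Y$ meets $O_n$. Hence $\bigcap_nO_n$ is a dense $G_\delta$ set, and (1.6) holds on it. ∎

**2. The dichotomy in Baire metrizable spaces.** For $D\subset E$ let $\mathcal F(D)$ be the class of continuous $f:E\to\mathbf R$ such that $f^\circ(x;y)<+\infty$ for all $x\in E$ and $y\in D$.

THEOREM 2.1. *Let $D$ be a subset of a Baire metrizable locally convex space $E$. The following are equivalent:*

(a) *$D$ is thick;*

(b) *whenever $f$ is finite and strictly lower semicontinuous at $x$ and $D\subset\operatorname{dom}f^\circ(x;\cdot)$, the function $f$ is directionally Lipschitzian at $x$;*

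(c) *every $f\in\mathcal F(D)$ is calm at a dense set of points;*

(d) *for every $f\in\mathcal F(D)$ there is a point $x$ at which (1.6) holds for no $y$.*

*If $E$ is a separable Fréchet space, they are also equivalent to each of:*

(e) *every $f\in\mathcal F(D)$ is Gâteaux differentiable at a dense set of points;*

(f) *every $f\in\mathcal F(D)$ is Gâteaux differentiable at some point.*

The main implication is (d) ⇒ (a). It comes from the next theorem, which needs neither separability nor completeness.

THEOREM 2.2. *Let $E$ be a metrizable locally convex space, and let $(C_n)$ satisfy (1.4). There is a bounded uniformly continuous $f:E\to\mathbf R$ which is rough at every point and satisfies*

$$f(x+ty)-f(x)\le L(y)\,t\qquad\Big(x\in E,\ t>0,\ y\in\bigcup_nC_n\Big),\tag{2.1}$$

*where $L(y)<+\infty$, and $L(y)=1$ for $y\in C_1$.*

*Suppose that $E$ is normed, and that $\omega:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Then $f$ can be chosen so that also $|f(x)-f(x')|\le\omega(\|x-x'\|)$ for all $x,x'$.*

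We need three lemmas. The first is a convex form of the decomposition used in [**5**] to prove Theorem 1.1. See [**6**] for a further study of hypertangents.

LEMMA 2.1. *Let $E$ be metrizable, and let $C$ be closed relative to a neighbourhood of $x\in C$. Then $H_C(x)$ is the union of an increasing sequence of closed convex cones $K_n$ such that $C$ is epi-Lipschitzian at $x$ if some $K_n$ has nonempty interior.*

*Proof.* Let $X_1\supset X_2\supset\cdots$ be a base of open convex neighbourhoods of $x$, with $C\cap X_1$ closed in $X_1$. Put

$$K_n:=\{y\mid x'+ty\in C\text{ whenever }x'\in C\cap X_n,\ t>0,\ x'+ty\in X_n\}.\tag{2.2}$$

These are increasing cones. They are closed because $X_n$ is open and $C\cap X_n$ is closed in $X_n$.

Let $y_1,y_2\in K_n$, $x'\in C\cap X_n$ and $x'+t(y_1+y_2)\in X_n$. The segment joining these two points is a compact subset of $X_n$. For large $m$, the path from $x'$ made of $2m$ alternating steps $ty_1/m$ and $ty_2/m$ therefore stays in $X_n$. By induction all its vertices lie in $C$. So $y_1+y_2\in K_n$.

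If $(C\cap X_n)+(0,\lambda)y\subset C$, short steps along segments show that $y\in K_n$. Thus $H_C(x)\subset\bigcup K_n$. Conversely, let $y\in K_n$. There are neighbourhoods $X\subset X_n$ of $x$ and $Y$ of $y$, and $\lambda>0$, with $X+(0,\lambda)Y\subset X_n$. Then $(C\cap X)+(0,\lambda)(Y\cap K_n)\subset C$. This shows that $y\in H_C(x)$, and it proves the last assertion when $y\in\operatorname{int}K_n$. ∎

For a convex set $C\ni0$ write $\sigma(z):=\sup_{y\in C}\langle y,z\rangle$. This function is nonnegative and weak* lower semicontinuous on $E^*$. The point of the second lemma is that the index set is well ordered. The finite case of its proof is related to the dual description of compactly epi-Lipschitzian convex sets in [**4**].

LEMMA 2.2. *Let $E$ be normed, and let $C\ni0$ be closed and convex with empty interior. Suppose that no nonzero member of $E^*$ vanishes on $C$. Then there are an infinite regular cardinal $\kappa$ and functionals $z_\alpha$ $(\alpha<\kappa)$ of norm one such that*

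$$\lim_{\alpha<\kappa}\sigma(z_\alpha)=0\quad\text{and}\quad\lim_{\alpha<\kappa}\langle x,z_\alpha\rangle=0\ \text{ for every }x\in E.\tag{2.3}$$

*Proof.* The set $P:=\{z\mid\sigma(z)=0\}$ is a weak* closed convex cone, and $P\cap-P=\{0\}$ by hypothesis. Choose $A\subset E$ of least cardinality such that $0$ is the only member of $P$ vanishing on $A$.

Suppose a net of norm one functionals tends to $0$ pointwise on $A$, and $\sigma$ tends to $0$ along it. Its weak* cluster points lie in $P$ and vanish on $A$, so they equal $0$. By weak* compactness the net is weak* null. It therefore suffices to obtain the second limit in (2.3) for $x\in A$.

Suppose first that $A$ is infinite, and write $A=\{a_\beta\mid\beta<\lambda\}$ with $\lambda=|A|$. By minimality, for each $\alpha<\lambda$ some $z_\alpha\in P$ of norm one vanishes on $\{a_\beta\mid\beta<\alpha\}$. Restricting to a cofinal set of order type $\kappa:=\operatorname{cf}\lambda$ gives the result.

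Suppose now that $A$ is finite, and let $F:=\operatorname{sp}A$. We claim that there are $z_n$ of norm one with $\sigma(z_n)\to0$ and $\|z_n|_F\|\to0$, which gives the result with $\kappa=\aleph_0$. If not, there is $\delta>0$ such that

$$\|z\|=1,\ \sigma(z)\le\delta\quad\Longrightarrow\quad\|z|_F\|\ge\delta.\tag{2.4}$$

Then $\|z|_F\|\ge\delta\|z\|$ on $P$. By weak* compactness the convex cone $Q:=\{z|_F\mid z\in P\}$ is closed in $F^*$. It contains no line. Indeed, if $z,z'\in P$ and $z|_F=-z'|_F$, then $z+z'\in P$ vanishes on $A$, whence $z=-z'\in P\cap-P$. As $F$ is finite dimensional, some $e\in F$ satisfies $\langle e,\phi\rangle<0$ for all $\phi\in Q\setminus\{0\}$.

Since $\operatorname{int}C=\emptyset$, there are $w_n\notin C$ with $\|w_n-e/n\|\le n^{-2}$. Separation gives $z_n$ of norm one with

$$0\le\sigma(z_n)\le\langle w_n,z_n\rangle\le n^{-1}\langle e,z_n\rangle+n^{-2}.$$

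Hence $\sigma(z_n)\to0$ and $\langle e,z_n\rangle\ge-1/n$. A weak* cluster point $z$ of $(z_n)$ lies in $P$ and has $\langle e,z\rangle\ge0$. By (2.4) it also has $\|z|_F\|\ge\delta$. This contradicts the choice of $e$. ∎

The third lemma supplies a substitute for the periodic function in Weierstrass's series. A monotone function of one variable cannot oscillate. But the sign of the *last* large term of a null sequence depends monotonically on the sequence, and a bounded perturbation far enough out can always reset it. Formula (2.6) below is a Lipschitzian version of this sign, modelled on the play operator of hysteresis theory ([**11**]).

LEMMA 2.3. *Let $C\ni0$ be closed and convex with empty interior in a locally convex space $E$. Let $q$ be a continuous seminorm and $\epsilon>0$. There is $g:E\to[0,1]$ such that*

(i) *$|g(x)-g(x')|\le q'(x-x')$ for some continuous seminorm $q'$, with $q'=q$ if $E$ is normed and $q$ is its norm;*

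(ii) *$g(x+ty)-g(x)\le\epsilon t$ for $x\in E$, $y\in C$, $t>0$;*

(iii) *$g$ takes both values $0$ and $1$ on every closed $q$-ball of radius $4$.*

*Proof.* Write $[s]:=\min\{1,\max\{0,s\}\}$. Suppose first that $E$ is normed and $q$ is its norm. If some $z$ of norm one vanishes on $C$, take $g(x):=\operatorname{dist}(\langle x,z\rangle,2\mathbf Z)$.

Otherwise take $(z_\alpha)_{\alpha<\kappa}$ from Lemma 2.2. Choose $u_\alpha$ with $\|u_\alpha\|\le4$ and $\langle u_\alpha,z_\alpha\rangle=3$. By (2.3) there is $\theta(\alpha)<\kappa$ with $|\langle u_\alpha,z_\beta\rangle|\le\frac12$ for all $\beta\ge\theta(\alpha)$. Since $\kappa$ is regular, we can choose recursively an increasing $\kappa$-sequence of indices, each exceeding $\theta(\alpha)$ for all previously chosen $\alpha$. We start it so late that $\sigma(z_\alpha)\le\epsilon$ throughout. The sequence is cofinal, so after relabelling (2.3) still holds, and

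$$\sigma(z_\alpha)\le\epsilon,\qquad\langle u_\alpha,z_\alpha\rangle=3,\qquad|\langle u_\alpha,z_\beta\rangle|\le\tfrac12\quad(\alpha<\beta<\kappa).\tag{2.5}$$

Define

$$h(x):=\sup_{\gamma<\kappa}\ \min\Big\{\langle x,z_\gamma\rangle-1,\ \ 2+\inf_{\beta>\gamma}\langle x,z_\beta\rangle\Big\},\qquad g(x):=[h(x)].\tag{2.6}$$

The function $h$ is finite, and $h(x+v)-h(x)\le\sup_\gamma\langle v,z_\gamma\rangle$ for all $x,v$. This gives (i) and (ii).

To prove (iii), fix $x$ and choose $\alpha$ with $|\langle x,z_\beta\rangle|\le\frac12$ for all $\beta\ge\alpha$. By (2.5),

$$\langle x+u_\alpha,z_\alpha\rangle\ge\tfrac52,\qquad\langle x+u_\alpha,z_\beta\rangle\ge-1\quad(\beta>\alpha).$$

The term $\gamma=\alpha$ in (2.6) shows that $h(x+u_\alpha)\ge1$. Likewise

$$\langle x-u_\alpha,z_\alpha\rangle\le-\tfrac52,\qquad\langle x-u_\alpha,z_\beta\rangle\le1\quad(\beta>\alpha).$$

At the point $x-u_\alpha$, the second entry of the minimum in (2.6) is therefore negative when $\gamma<\alpha$, and the first entry is nonpositive when $\gamma\ge\alpha$. So $h(x-u_\alpha)\le0$. Thus $g(x+u_\alpha)=1$ and $g(x-u_\alpha)=0$.

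Now let $E$ and $q$ be arbitrary. Suppose some $z\in E^*$ with $\sigma(z)<+\infty$ is not $q$-continuous. Scale it so that $\sigma(z)\le\epsilon$. It takes every real value on every $q$-ball, so $g(x):=[\langle x,z\rangle]$ will do.

If there is no such $z$, then $C$ is an intersection of $q$-closed half-spaces. Hence $C=\pi^{-1}(C')$, where $\pi$ is the canonical map onto the normed space $(E/\ker q,\,q)$ and $C'\ni0$ is closed and convex. As $\pi$ is continuous, $C'$ has empty interior. Apply the normed case to $C'$ and compose with $\pi$. ∎

*Proof of Theorem 2.2.* If no modulus is prescribed, put $\omega(t):=\sqrt t$. Let $(p_k)$ be a sequence of seminorms defining the topology. We construct functions $f_1,f_2,\dots$, each Lipschitzian with respect to a continuous seminorm.

Given $f_j$ for $j<k$, choose a continuous seminorm $q_k\ge\max(p_k,q_{k-1})$ and a number $L_k$ such that $\sum_{j<k}f_j$ has Lipschitz constant at most $L_k$ for $q_k$. Here $q_0=0$ and $L_1=0$. In the normed case take all $p_k$ and $q_k$ equal to the norm. Choose $r_k\in(0,1/k)$ so small that $a_k:=2^{-k}\omega(r_k)$ satisfies

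$$a_k\ge(24L_k+3k)\,r_k,\qquad a_k\le a_{k-1}/4\quad(k>1).\tag{2.7}$$

Let $g_k$ be given by Lemma 2.3 for $C_k$, $q_k$ and $\epsilon=2^{-k}r_k/a_k$. Put

$$f_k(x):=a_k\,g_k(x/r_k),\qquad f:=\sum_{k=1}^\infty f_k.$$

The series converges uniformly, so $f$ is bounded and uniformly continuous.

If $y\in C_m$, then $f_k(x+ty)-f_k(x)\le2^{-k}t$ for all $k\ge m$. So (2.1) holds with $L(y)=L_mq_m(y)+1$, where $m$ is least with $y\in C_m$.

In the normed case let $d=\|x-x'\|$. Since $\omega$ is nondecreasing and concave,

$$|f_k(x)-f_k(x')|\le2^{-k}\omega(r_k)\min\{1,d/r_k\}\le2^{-k}\omega(d).$$

Summation gives the required modulus.

It remains to prove roughness. Let $W$ be any closed $q_k$-ball of radius $4r_k$. On $W$ the oscillation of $f_k$ is $a_k$. By (2.7), that of $\sum_{j<k}f_j$ is at most $8L_kr_k\le a_k/3$, and that of $\sum_{j>k}f_j$ is at most $\sum_{j>k}a_j\le a_k/3$. Hence

$$\operatorname{osc}(f;W)\ge a_k/3\ge kr_k.\tag{2.8}$$

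Let $x\in E$, and let $Y$ be nonempty and open. Then $Y$ contains a closed $q_m$-ball of some radius $\delta>0$. Put $t_k:=4r_k/\delta$, so that $t_k\to0$. For $k\ge m$ the set $x+t_kY$ contains a closed $q_k$-ball of radius $4r_k$. By (2.8), $t_k^{-1}\operatorname{osc}(f;x+t_kY)\ge k\delta/4$, which proves (1.5). ∎

*Proof of Theorem 2.1.* Assume (a), and let $f$ and $x$ be as in (b). Apply Lemma 2.1 to $\operatorname{epi}f$ at $(x,f(x))$. By (2.2) each of the cones $K_n\subset E\times\mathbf R$ contains $(0,1)$. So the sets $C_n:=\{y\mid(y,n)\in K_n\}$ are closed, convex and increasing, and they contain $0$. By Proposition 1.1 their union is $\operatorname{dom}f^\circ(x;\cdot)$, which contains $D$. As $D$ is thick, some $C_n$ has an interior point $y$. Then $(y,n+1)\in\operatorname{int}K_n$, and (b) follows from Lemma 2.1 and Proposition 1.1.

By Proposition 1.2, (b) implies (c), and it implies (e) in a separable Fréchet space. The implications (c) ⇒ (d) and (e) ⇒ (f) ⇒ (d) are immediate.

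Finally let $D$ be thin. The function of Theorem 2.2 belongs to $\mathcal F(D)$ by (2.1), and it violates (d) by Proposition 1.3. ∎

We now draw the consequences for monotone functions. Let $K$ be a cone, and suppose that $f(x+ty)-f(x)\le ct$ for all $x$, all $t>0$ and all $y\in-K$, with $c$ constant. Replacing $(t,y)$ by $(t/n,ny)$ shows that $f$ is $K$-monotone. So Theorem 2.2 with all $C_n=-K$, and Lemma 2.3 with $C=-K$, produce $K$-monotone functions.

COROLLARY 2.1. *Let $K$ be a closed convex cone in a Baire metrizable locally convex space $E$.*

(a) *If $\operatorname{int}K=\emptyset$, there is a bounded uniformly continuous $K$-monotone function which is nowhere Gâteaux differentiable. If $E$ is normed, it can be given any modulus $\omega$ as in Theorem 2.2.*

(b) *If $E$ is a separable Fréchet space, every continuous $K$-monotone function has a point of Gâteaux differentiability if and only if $\operatorname{int}K\neq\emptyset$.*

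(c) *If $E$ is an Asplund space, the same equivalence holds for Gâteaux and for Fréchet differentiability.*

*Proof.* Part (a) follows from Theorem 2.2 and Proposition 1.3, and gives necessity in (b) and (c). If $\operatorname{int}K\ne\emptyset$, then $-K$ is thick, and continuous $K$-monotone functions lie in $\mathcal F(-K)$. So sufficiency follows from Theorem 2.1 in (b), and from Theorem 1.2(b) in (c). ∎

*Remark.* The condition $\omega(t)/t\to\infty$ cannot be removed, since a Lipschitzian function on a separable Banach space has points of Gâteaux differentiability. By Kakutani's representation theorem, the positive cone of a Banach lattice has interior exactly when the lattice is isomorphic, as a lattice, to $C(T)$ with $T$ compact. Among separable Banach lattices, these are therefore the only ones on which every continuous increasing function is Gâteaux differentiable somewhere.

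The next corollary shows that the core condition of Theorem 1.1 is exact for every lower semicontinuous sublinear bound.

COROLLARY 2.2. *Let $p$ be a proper lower semicontinuous sublinear function on a Baire metrizable locally convex space. There is a continuous, everywhere rough function $f$ with $f^\circ(x;\cdot)\le p$ for all $x$ if and only if $\operatorname{cor}\operatorname{dom}p=\emptyset$.*

*Proof.* If $\operatorname{dom}p$ has a core point it is thick, and Theorem 2.1(d) with Proposition 1.3 excludes such an $f$. Otherwise take $z\in E^*$ with $z\le p$. The closed convex set $C:=\{p-z\le1\}$ contains $0$ and has empty interior. Let $f_0$ be given by Theorem 2.2 with all $C_n=C$. If $t>(p-z)(y)$, then $y/t\in C$, so $f_0(x+y)-f_0(x)\le t$. Hence $f:=f_0+z$ satisfies $f(x+y)-f(x)\le p(y)$. It is rough everywhere, because in (1.5) we may shrink $Y$ until $z$ is bounded on it. ∎

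The theorem of Banach and Mazurkiewicz on typical continuous functions also carries over.

COROLLARY 2.3. *Let $K$ be a closed convex cone with empty interior in a Banach space. Let $\mathcal M$ be the complete metric space of bounded uniformly continuous $K$-monotone functions, with the uniform distance. The nowhere Gâteaux differentiable functions are residual in $\mathcal M$.*

*Proof.* Let $\mathcal O_n$ consist of those $f\in\mathcal M$ with $\inf_x\operatorname{osc}(f;B(x,\rho))>n\rho$ for some $\rho\in(0,1/n)$. This set is open. Members of $\bigcap_n\mathcal O_n$ are everywhere rough, by the argument following (2.8).

Each $f\in\mathcal M$ is the uniform limit of the Lipschitzian functions $x\mapsto\inf_u\{f(x+u)+m\|u\|\}$, which lie in $\mathcal M$. Let $f\in\mathcal M$ have Lipschitz constant $L$, let $a>0$, and let $g$ come from Lemma 2.3 with $C=-K$. The function $f+a\,g(\cdot/r)$ has oscillation at least $a-8Lr$ on each ball of radius $4r$. It therefore lies in $\mathcal O_n$ for small $r$. So $\mathcal O_n$ is dense. ∎

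The construction can also be localized, giving an analogue of the $G_\delta$ part of Zahorski's theorem ([**16**]). Recall that a convex cone $K$ in a Banach space is *normal* if $(B+K)\cap(B-K)$ is bounded. Positive cones of Banach lattices are normal.

THEOREM 2.3. *Let $K$ be a closed normal convex cone with empty interior in a separable Banach space $E$, and let $G\subset E$ be a $G_\delta$ set. There is a bounded uniformly continuous $K$-monotone function which is rough at every point of $G$ and Gâteaux differentiable at every other point. Its set of Gâteaux nondifferentiability is exactly $G$.*

*Proof.* We may assume $G\neq\emptyset$. Write $G=\bigcap_nG_n$ with $G_n$ open and decreasing.

*Step 1: cutoff functions.* Let $\mathcal D$ be the space of differences of bounded Lipschitzian $K$-monotone functions. It contains the constants, and it is a vector lattice because $(u-v)^+=\max\{u,v\}-v$. The function $\operatorname{dist}(\cdot,-K)$ is $K$-monotone, and so is $-\operatorname{dist}(\cdot,K)$. Hence

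$$\beta(x):=3\big(1-\min\{1,\operatorname{dist}(x,-K)\}-\min\{1,\operatorname{dist}(x,K)\}\big)^+$$

belongs to $\mathcal D$. We have $\beta(0)=3$, and $\{\beta>0\}$ is bounded by normality.

Fix $n$. By separability there are functions $\beta_j=\beta((\cdot-x_j)/\rho_j)$, $\rho_j>0$, $j\ge1$, such that the sets $\{\beta_j>2\}$ cover $G_n$ and each $\{\beta_j>0\}$ is at positive distance from $E\setminus G_n$. Put

$$b_{n,j}:=\big(\min\{\beta_j,\,2-\beta_1,\dots,2-\beta_{j-1}\}\big)^+\in\mathcal D.$$

If $x\in G_n$ and $j$ is least with $\beta_j(x)\ge1$, then $b_{n,j}(x)\ge1$. Also, every $b_{n,j}$ with $j>i$ vanishes on the open set $\{\beta_i>2\}$.

Enumerate all pairs $(n,j)$ as $(n(k),j(k))$, $k\ge1$, and put $b_k:=\eta_kb_{n(k),j(k)}$. Choose $\eta_k>0$ so small that $b_k$ has Lipschitz constant at most $1$ and the following holds: there is a function $\phi_k$, with uniform norm and Lipschitz constant at most $2^{-k}$, such that $\phi_k$ and $\phi_k+b_k$ are $K$-monotone. Let $d_k\in(0,1]$ be at most the distance from $\{b_k>0\}$ to $E\setminus G_{n(k)}$.

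*Step 2: the function.* Let $g$ be the $K$-monotone function given by Lemma 2.3 for $C=-K$ and the norm. Put $a_0:=1$ and define recursively

$$a_k:=\min\Big\{\frac{\eta_k}2,\ 2^{-k-1}d_k,\ \frac{a_{k-1}}4\Big\},\qquad L_k:=1+\sum_{1\le j<k}\frac{a_j}{r_j},\qquad r_k:=\frac{a_k}{24kL_k},$$

$$h_k(x):=\min\{b_k(x),\ a_kg(x/r_k)\}.$$

Then $0\le h_k\le a_k$, and $h_k$ has Lipschitz constant at most $a_k/r_k$. The function $\phi_k+h_k$ is the minimum of two $K$-monotone functions, so it is $K$-monotone.

We smooth by a standard averaging (compare [**10**]). Let $(v_i)_{i\ge1}$ be dense in $B$, and put $V:=\sum_i2^{-i}\tau_iv_i$, where the $\tau_i$ are independent random variables with a smooth density supported in $[-1,1]$. For a bounded Lipschitzian $u$ and $s>0$, consider $x\mapsto\mathbf E\,u(x+sV)$. Averaging preserves bounds, Lipschitz constants and $K$-monotonicity. The average is smooth along each $\operatorname{sp}(v_1,\dots,v_m)$. Being Lipschitzian, it is therefore Gâteaux differentiable everywhere.

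Let $\tilde\phi_k$ and $\tilde h_k$ be the averages with $s=s_k:=r_k/12$. Then $|\tilde h_k-h_k|\le a_k/12$, $s_k\le d_k/2$ and $s_k\to0$. The function

$$f:=\sum_k(\tilde\phi_k+\tilde h_k)$$

is bounded, uniformly continuous and $K$-monotone.

*Step 3: points of $G$.* Let $x\in G$. By Step 1, $b_k(x)\ge\eta_k$ for infinitely many $k$. For these $k$ we have $h_k=a_kg(\cdot/r_k)$ on $B(x,\eta_k/2)$.

Let $Y\supset B(y,\delta)$ and $t_k:=4r_k/\delta$. The ball $W_k:=B(x+t_ky,4r_k)$ lies in $x+t_kY$. Since $r_k/\eta_k\to0$, it also lies in $B(x,\eta_k/2)$ for large $k$. So for infinitely many $k$ the oscillation of $\tilde h_k$ on $W_k$ is at least $5a_k/6$.

On $W_k$ the oscillation of $\sum_j\tilde\phi_j+\sum_{j<k}\tilde h_j$ is at most $8L_kr_k\le a_k/3$, and that of $\sum_{j>k}\tilde h_j$ is at most $a_k/3$. Hence, for infinitely many $k$,

$$t_k^{-1}\operatorname{osc}(f;x+t_kY)\ge\frac{a_k}{6t_k}\ge k\delta.$$

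So $f$ is rough at $x$, and by Proposition 1.3 it is not Gâteaux differentiable there.

*Step 4: points outside $G$.* Let $x\notin G$. Then $x$ belongs to only finitely many $G_n$. By Step 1, and because $s_k\to0$, all but finitely many of the $\tilde h_k$ with $x\in G_{n(k)}$ vanish on one neighbourhood of $x$.

If $x\notin G_{n(k)}$, then $\tilde h_k(w)=0$ for $\|w-x\|<d_k/2$. So for all $w$,

$$|\tilde h_k(w)-\tilde h_k(x)|\le(2a_k/d_k)\|w-x\|\le2^{-k}\|w-x\|.$$

The last bound holds for $\tilde\phi_k$ as well. Thus, on a fixed neighbourhood of $x$, $f$ is a series of Gâteaux differentiable functions whose difference quotients at $x$ have summable bounds. By dominated convergence $f$ is Gâteaux differentiable at $x$. ∎

*Remark.* For any continuous function on a separable Banach space, the points where it is not calm form a $G_\delta$ set. At the remaining points it is Gâteaux differentiable outside an Aronszajn null set ([**1**]). So for the cones of Theorem 2.3, continuous monotone functions and arbitrary continuous functions have the same sets of nondifferentiability, up to null sets.

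**3. Examples.** The first two examples make the construction explicit. The others show what the hypotheses contribute.

*Example* 1. Let $E:=c_0$ and $K:=c_0^+$. With $[s]$ as in Lemma 2.3, put

$$g(x):=\Big[\sup_n\min\big\{x_n-1,\ 2+\inf_{m>n}x_m\big\}\Big],\qquad f(x):=\sum_{k=0}^\infty10^{-k}g(100^kx).$$

Then:

(a) $f$ is nondecreasing in the coordinatewise order, and $|f(x)-f(x')|\le3\|x-x'\|^{1/2}$;

(b) for every $x$ there is $y\ge0$ such that $t\mapsto f(x+ty)$ has no finite derivative at $0$;

(c) for every fixed $y$, $f'(x;y)$ exists and is finite for a dense set of $x$.

*Compare.* Corollary 2.1, Proposition 1.3.

*Proof.* The function $g$ is monotone with Lipschitz constant $1$, and $\sum_k\min\{10^{-k},10^kd\}\le\frac{20}9\sqrt d$. This gives (a).

Let $e^n$ be the $n$th unit vector. For each $x$ and all large $n$ we have $g(x+3e^n)=1$ and $g(x-3e^n)=0$. So on any ball of radius $3\cdot100^{-k}$ the oscillation of $f$ is at least $10^{-k}(1-\frac69-\frac19)$. Hence $f$ is everywhere rough. Given $x$, take $v$ satisfying (1.6). Since $f(x-t|v|)\le f(x+tv)\le f(x+t|v|)$ for $t>0$, the vector $y:=|v|$ satisfies (b).

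For (c), apply Theorem 1.2(a) to $(s,t)\mapsto f(x+sy^++ty^-)$. ∎

The proof of (c) works for any increasing function on $c_0$, so the bad direction must depend on the point.

*Example* 2. Let $E$ be the Banach space of continuous functions on $[0,\omega_1]$ which vanish at $\omega_1$, and let $K$ be its positive cone. Then:

(a) $\operatorname{int}K=\emptyset$, and the evaluations at the points $\alpha<\omega_1$ satisfy (2.3) for $C=-K$;

(b) no ordinary sequence of norm one functionals satisfies (2.3).

*Compare.* Lemma 2.2.

*Proof.* Each member of $E$ is eventually zero, which gives (a). A functional of norm one with $\sigma(z)<+\infty$ is a Radon probability measure on $[0,\omega_1)$. Countably many such measures are carried by one interval $[0,\alpha]$ with $\alpha<\omega_1$. They all take the value $1$ on its characteristic function, which lies in $E$. ∎

*Example* 3. Let $E:=l^2$. Let $D_1:=\{y\mid\sum ny_n^2<\infty\}$, the domain of the Clarke derivative in Example 1 of [**5**]. Let $D_2$ be a proper subspace of second category (see [**5**], Section 2). Both are dense subspaces with empty core, but:

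(a) $\mathcal F(D_1)$ contains a nowhere Gâteaux differentiable function;

(b) every member of $\mathcal F(D_2)$ is everywhere directionally Lipschitzian and densely Gâteaux differentiable.

*Compare.* Theorem 1.1, Theorem 2.1.

*Proof.* The sets $\{y\mid\sum ny_n^2\le m\}$ show that $D_1$ is thin, while $D_2$ is thick. ∎

*Example* 4. Let $K:=\{x\in l^2\mid x_1\ge(\sum_{n\ge2}x_n^2)^{1/2}\}$. Let $E$ be $l^2$ with (A) the supremum norm, or (B) the weak topology. Then:

(a) $K$ is closed with empty interior, so $-K$ is thin;

(b) every $f\in\mathcal F(-K)$, and so every continuous $K$-monotone function, has a point $x$ at which $f'(x;\cdot)$ exists and is linear;

(c) in case (B) this point can be taken to be a point of Gâteaux differentiability.

*Compare.* Theorem 2.1, Corollary 2.1.

*Proof.* The cone is closed under coordinatewise convergence. In both topologies, every nonempty open set contains vectors with a fixed first coordinate and arbitrarily large Hilbert norm. This gives (a).

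Passing to the Hilbert topology preserves continuity and does not increase $f^\circ$. In that topology $K$ has interior, so Theorem 2.1(f) applies. This gives (b), and it gives (c) because the weak topology has the same dual. ∎

*Example* 5 (a variant of a standard example; see [**14**]). Let $E:=l^\infty$ with its positive cone $K$, and $f(x):=\limsup_nx_n$. Then:

(a) $\operatorname{int}K\ne\emptyset$, and $f$ is $K$-monotone and Lipschitzian;

(b) $f$ is nowhere Gâteaux differentiable.

*Compare.* Theorem 2.1(e), (f), Corollary 2.1(b), (c).

*Proof.* Part (a) is clear. Given $x$, choose a subsequence along which $x_n\to f(x)$. Let $y$ be alternately $1$ and $-1$ on it, and $0$ elsewhere. Then $f(x+ty)=f(x)+|t|$. ∎

**4. Conclusions.** In a Baire metrizable locally convex space, bounds on the Clarke derivative in a fixed set of directions either make continuous functions directionally Lipschitzian or fail to guarantee even one point of calmness or Gâteaux differentiability. For closed convex cones in separable Fréchet spaces and in Asplund spaces, nonempty interior is exactly the condition under which every continuous monotone function has a derivative somewhere.

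We have not decided whether Corollary 2.1(a) holds in Baire spaces which are not metrizable, nor how far normality can be weakened in Theorem 2.3. The examples are summarized below, with T, C, L and P standing for Theorem, Corollary, Lemma and Proposition.

| No. | Space | Directions | Behaviour | Compare |
|---|---|---|---|---|
| 1 | $c_0$ | positive cone, thin | Hölder, monotone, nowhere Gâteaux differentiable | C 2.1, P 1.3 |
| 2 | $C_0[0,\omega_1)$ | positive cone, thin | transfinite sequence needed | L 2.2 |
| 3 | $l^2$ | two dense subspaces | both sides of the dichotomy occur without core points | T 1.1, T 2.1 |
| 4 | non-Baire normed space, or weak topology | closed cone, thin | a linear directional derivative exists somewhere | T 2.1, C 2.1 |
| 5 | $l^\infty$ | positive cone, thick | calm everywhere, nowhere Gâteaux differentiable | T 2.1, C 2.1 |

**References**

1. D. Bongiorno, *Stepanoff's theorem in separable Banach spaces*, Comment. Math. Univ. Carolin. *39* (1998), 323–335.
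2. J. M. Borwein, J. V. Burke and A. S. Lewis, *Differentiability of cone-monotone functions on separable Banach space*, Proc. Amer. Math. Soc. *132* (2004), 1067–1076.
3. J. M. Borwein and R. Goebel, *On the nondifferentiability of cone-monotone functions in Banach spaces*, in Optimization: structure and applications (Springer, New York, 2009), 3–14.
4. J. M. Borwein, Y. Lucet and B. Mordukhovich, *Compactly epi-Lipschitzian convex sets and functions in normed spaces*, J. Convex Anal. *7* (2000), 375–393.
5. J. M. Borwein and H. M. Stròjwas, *Directionally Lipschitzian mappings on Baire spaces*, Can. J. Math. *36* (1984), 95–130.
6. ——— *The hypertangent cone*, Nonlinear Anal. *13* (1989), 125–144.
7. J. M. Borwein and X. Wang, *Cone-monotone functions: differentiability and continuity*, Can. J. Math. *57* (2005), 961–982.
8. Y. Chabrillac and J.-P. Crouzeix, *Continuity and differentiability properties of monotone real functions of several real variables*, Math. Programming Study *30* (1987), 1–16.
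9. J. Duda, *On Gâteaux differentiability of pointwise Lipschitz mappings*, Canad. Math. Bull. *51* (2008), 205–216.
10. M. Fabian, J. H. M. Whitfield and V. Zizler, *Norms with locally Lipschitzian derivatives*, Israel J. Math. *44* (1983), 263–276.
11. M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with hysteresis* (Springer-Verlag, Berlin, 1989).
12. J. Lindenstrauss, D. Preiss and J. Tišer, *Fréchet differentiability of Lipschitz functions and porous sets in Banach spaces*, Ann. of Math. Studies *179* (Princeton University Press, 2012).
13. O. Nygaard, *Thick sets in Banach spaces and their properties*, Quaest. Math. *29* (2006), 59–72.
14. R. R. Phelps, *Convex functions, monotone operators and differentiability*, 2nd ed., Lecture Notes in Math. *1364* (Springer-Verlag, Berlin, 1993).
15. R. T. Rockafellar, *Generalized directional derivatives and subgradients of nonconvex functions*, Can. J. Math. *32* (1980), 257–280.
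16. Z. Zahorski, *Sur l'ensemble des points de non-dérivabilité d'une fonction continue*, Bull. Soc. Math. France *74* (1946), 147–178.
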